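# Computing the Shannon-Capacity of Arbitrary Channels with Few Searches

Claude

*Autonomous unpublished manuscript*

## Abstract

Krob and Scholl compute the capacity of a compact dominated family of probability measures by searching repeatedly for the letter farthest from the current mixture. Under an integrability condition they prove convergence, without a rate. We give a different algorithm, which searches with a smoothed Kullback–Leibler distance and converges for every family of probability measures. We bound the number of searches whenever the capacity is finite.

Let $k^*(\varepsilon)$ be the least number of letters that suffices to come within $\varepsilon$ of capacity for every finite subchannel and every input cost. If these numbers are finite, the algorithm needs $O(k^*(\varepsilon/A)\log(A/\varepsilon))$ searches, where $A$ is an absolute constant. In the worst case over subchannels and costs, any method that finds one letter per search needs at least $k^*(\varepsilon)-1$. If the densities $f$ have $f\log f$ uniformly integrable, a variant uses the ordinary distance and stops with a certificate. Our bounds count searches only. Each iteration also solves convex problems on the letters already found.

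**Keywords:** Shannon-Capacity, Statistical Experiments, Sparse Priors, Cutting Planes, Canonical Correlations

## 1 Introduction

Let $\mathcal P$ be a non-empty family of probability measures on a measurable space $(X,\mathcal X)$. We regard $\mathcal P$ as a channel and call its members *letters*. When $\mathcal P$ is infinite, a basic operation in computing its capacity is a *search*, that is, a maximization over all letters.

Krob and Scholl [10] search for the letter with the largest Kullback–Leibler distance from the current mixture and then increase its weight. They assume that $\mathcal P$ is compact and dominated, and that the functions $f_\vartheta\log f_\lambda$ are uniformly integrable over all letters $\vartheta$ and priors $\lambda$. Their Theorem 10 states that the information rates increase to the capacity and that the algorithm terminates.

For $n$ letters, the algorithm of Arimoto and Blahut [1, 2] has error at most $(\log n)/\nu$ after $\nu$ iterations. Infinite input alphabets were treated by Chang and Davisson [4] and by Huang and Meyn [7], whose cutting-plane method comes without a rate. Sutter et al. [16] obtain explicit bounds for bounded inputs and countable outputs under tail conditions. The method of [10] is of Frank–Wolfe type, but the standard $O(1/\nu)$ bound for such methods [8] needs a finite curvature constant, which the information rate may lack. Bounds that adapt to dimension or metric entropy are known for cutting planes in Euclidean space [6] and for greedy approximation in a fixed norm [13, 14]. An arbitrary channel does not come with a suitable norm.

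Theorem 10 below has three consequences.

* With a smoothed search, convergence needs no compactness, domination or integrability. The original algorithm can fail without its integrability condition (Proposition 12).
* For every channel of finite capacity, the number of smoothed searches is bounded in terms of how well priors can be made sparse. For each channel, in the worst case over its subchannels and input costs, the bound is optimal up to a factor $O(\log(2/\varepsilon))$ and a constant factor in $\varepsilon$.
* Termination with the ordinary distance needs only uniform integrability of $f\log f$. The constants in the bound are then replaced by logarithmic factors.

Several ideas are borrowed. Our potential adapts the inscribed ellipsoid method [17] and Vaidya's volumetric method [18], from which we also take the deletion of constraints. Regularized determinants occur in [12, 19]. Lemma 8 uses the pigeonhole principle as in discrepancy theory [15], and it is analogous to the determinant bound for hereditary discrepancy [9]. The new points are that the cut estimate survives unbounded likelihood ratios (Lemma 5) and that sparse approximability takes the place of the dimension (Lemma 8).

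## 2 The Capacity of Finite Subexperiments

Logarithms are natural and priors have finite support. We write $|Q|$ for the total mass of a finite measure or a non-negative vector. For a finite measure $Q$ let $K(P,Q)=\int\log(dP/dQ)\,dP$, with value $\infty$ unless $P\ll Q$. Let $H^2(Q,Q')=\int(\sqrt q-\sqrt{q'})^2$, where densities refer to any common dominating measure. For probability measures, $H^2\le K\le\chi^2$.

A prior $\lambda$ on $P_1,\dots,P_n$ has mixture $P_\lambda$ and information rate $I(\lambda)=\sum\lambda_iK(P_i,P_\lambda)$. We shall often use
$$\sum\lambda_iK(P_i,Q)=I(\lambda)+K(P_\lambda,Q)\ge I(\lambda)-\log|Q|.\tag{1}$$

We allow a bounded *cost* $c:\mathcal P\to[0,\infty)$ that vanishes at a known letter. Put
$$J(\lambda)=I(\lambda)-\sum\lambda_ic(P_i),\qquad C=\sup_\lambda J(\lambda)\in[0,\infty].$$
For $c=0$ this is the Shannon-capacity, and it agrees with that of [10] by Theorem 6 there. Let $C_k$ be the supremum over priors with at most $k$ atoms. For a finite set $S\subseteq\mathcal P$ and any $c':S\to\mathbb R$, let $C(S,c')$ be the capacity of $S$ with cost $c'$, and put $C(S)=C(S,c)$.

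For $t>0$ we make three definitions.

* $k^*(t)$ is the least $k\ge1$ such that, for every finite $S\subseteq\mathcal P$ and every $c'$, some $S'\subseteq S$ with at most $k$ letters has $C(S',c')\ge C(S,c')-t$.
* A family is *$(k,t)$-halvable* if, for every $j\ge k$, every subset $S$ with at most $2j$ letters and every $c'$, some $S'\subseteq S$ with at most $j$ letters has $C(S',c')\ge C(S,c')-t$.
* $k(t)$ is the least $k\ge1$ such that $\mathcal P$ is $(k,t)$-halvable and $C_k\ge C-t$.

The value is $\infty$ if no such $k$ exists. Both functions are non-increasing, and $k(t)\le k^*(t)$.

To estimate them, let $f_i$ and $f_\lambda$ be the densities of $P_i$ and $P_\lambda$, and put
$$R_\lambda=\Big(\sqrt{\lambda_i\lambda_j}\int f_if_j/f_\lambda\Big)_{i,j}.$$
By the Cauchy–Schwarz inequality, the eigenvalues of this Gram matrix lie in $[0,1]$. The vector $(\sqrt{\lambda_i})$ has eigenvalue $1$. The eigenvalues are the squared canonical correlations of input and output (see [3]). Let $r_k$ be the supremum over $\lambda$ of the $k$-th largest eigenvalue, counted as $0$ if there are fewer than $k$.

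**Proposition 1:**

1. If $\mathcal P$ has Shannon-capacity $C_0$, then $r_k\le(C_0+\log2)/\log k$ for $k\ge2$.
2. If $S$ has $n\ge2$ letters and $c'$ is arbitrary, one letter can be removed so that $C(S,c')$ falls by at most $16\,r_{\lceil n/4\rceil}/n$.

**Proof:** 1. Let $r$ be the $k$-th eigenvalue of $R_\lambda$. Take $k$ leading orthonormal eigenvectors as the columns of a matrix with rows $v_i\in\mathbb R^k$. Let $e(x)$ be a unit vector in the direction of $\sum\sqrt{\lambda_i}f_i(x)v_i$. Then
$$kr\le\int\Big(\sum\sqrt{\lambda_i}f_i\langle v_i,e\rangle\Big)^2\Big/f_\lambda\le\sum\int\langle v_i,e\rangle^2\,dP_i .$$
For $v_i\ne0$ put $\lambda'_i=\|v_i\|^2/k$ and $T(i,x)=\langle v_i,e(x)\rangle^2/\|v_i\|^2\in[0,1]$. With prior $\lambda'$, the mean of $T$ is at least $r$ under the joint law of input and output. It equals $1/k$ under the product of the marginals. Since $k^T\le1+(k-1)T$, the Donsker–Varadhan inequality applied to $T\log k$ gives $I(\lambda')\ge r\log k-\log2$.

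2. Let $\lambda$ be optimal for $(S,c')$. We may assume that all $\lambda_i>0$. Then $K(P_i,P_\lambda)-c'(P_i)$ is constant by Lagrange's condition. By (1), replacing $\lambda$ with a prior $\lambda'$ on $S$ loses exactly $K(P_{\lambda'},P_\lambda)$.

Consider the vectors $h\in\mathbb R^n$ that vanish where $\lambda_i>4/n$ and for which $(\sqrt{\lambda_i}h_i)$ is orthogonal to $\lceil n/4\rceil$ leading eigenvectors of $R_\lambda$, including $(\sqrt{\lambda_i})$. They form a subspace of dimension at least $n-2\lceil n/4\rceil+1\ge n/4$. The orthogonal projection $\Pi$ onto it therefore has a largest diagonal entry $\Pi_{jj}\ge1/4$.

Put $h=\Pi e_j/\Pi_{jj}$. Then $h_j=1$, $|h_i|\le1$, $\|h\|^2\le4$ and $\sum\lambda_ih_i=0$. Thus $\lambda_i'=\lambda_i(1-h_i)$ is a prior that omits $P_j$, and
$$\chi^2(P_{\lambda'},P_\lambda)\le r_{\lceil n/4\rceil}\sum\lambda_ih_i^2\le16\,r_{\lceil n/4\rceil}/n.\qquad\square$$

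**Corollary 2:**

1. A family of Shannon-capacity at most $C_0<\infty$ is $(k,t)$-halvable for some $k$ depending only on $C_0$ and $t$. In particular, $k(t)<\infty$ whenever $C<\infty$.
2. If $16\sum_{n>k}r_{\lceil n/4\rceil}/n\le t$, then $k^*(t)\le k$.

**Proof:** Remove letters one at a time. This gives 2. It also shows that passing from $2j$ to $j$ letters loses at most $16r_{\lceil j/4\rceil}$, which Proposition 1.1 bounds. Finally, $C_k\to C$, and $C<\infty$ implies finite Shannon-capacity because $c$ is bounded. $\square$

## 3 Computing the Shannon-Capacity

Fix a parameter $\Lambda\ge4$ and put
$$\eta=\frac1{54\log^2\Lambda},\qquad\gamma=\frac\eta{20}.$$
At a *level* $N>0$, the *slack* of a letter is
$$s(P,Q)=c(P)-\log N-K(P,Q).$$
Let $S=\{P_1,\dots,P_n\}$ and $M_S=Ne^{C(S)}$. By (1),
$$s(P,Q)\ge0\ \text{ for all }P\in S\quad\Longrightarrow\quad|Q|\ge M_S.\tag{2}$$

We call a finite measure $Q$ *admissible* if $s_i(Q):=s(P_i,Q)>0$ and $x_i:=dP_i/dQ\in L^2(Q)$ for all $i$. Large multiples of $\sum P_i$ are admissible. Let $G(Q)$ be the Gram matrix of the $x_i$. For $u\in[0,\infty)^n$ define
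$$L(u,Q)=\log\det\big(\mathrm{Id}+\operatorname{diag}(u)G(Q)\big)=\log\det\Big(\mathrm{Id}+\sum u_i\,x_i\otimes x_i\Big),$$
where the second determinant is taken on $L^2(Q)$. Our potential $V$ is given by
$$\psi(Q,u)=|Q|+L(u,Q)-\sum u_is_i(Q)^2,\qquad\Psi(Q)=\max_{u\ge0}\psi(Q,u),\qquad V(S,N)=\inf_Q\Psi(Q).$$
The infimum runs over admissible measures, and $V\ge0$. A *centre* is an admissible $Q$ with $\Psi(Q)\le V+\eta$. We write $\varphi(Q,\omega)$ for $\psi(Q,u)$ with $u_i=\omega_i/s_i(Q)^2$.

Let $\Sigma=(\mathrm{Id}+\sum u_ix_i\otimes x_i)^{-1}$ and $\sigma_i=u_i\langle x_i,\Sigma x_i\rangle$. Let $\pi\ge0$ be the diagonal of the kernel of the finite-rank operator $\mathrm{Id}-\Sigma$. Explicitly, $\pi=x^\top(\mathrm{Id}+\operatorname{diag}(u)G)^{-1}\operatorname{diag}(u)\,x$ with $x=(x_i)$. For bounded $\delta$, differentiation and a trace computation give
$$\frac{\partial L}{\partial\log u_i}=\sigma_i,\qquad\frac d{d\tau}L(u,e^{\tau\delta}Q)\Big|_{\tau=0}=-\int\pi\delta\,dQ,\qquad\int\pi\,dQ=\sum\sigma_i.\tag{3}$$

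**Lemma 3:**

1. $L$ is non-decreasing in $u$, non-increasing in $Q$, and jointly convex in $(\log u,\log q)$.
2. The admissible measures form a convex set on which $\varphi(\cdot,\omega)$ is convex. There is $\omega\in[0,1]^n$ with $\varphi(\cdot,\omega)\ge V$.

**Proof:** 1. Monotonicity follows from $a^\top Ga=\int(\sum a_if_i)^2/q$. The Cauchy–Binet formula gives
$$e^{L(u,Q)}=\sum_{T\subseteq\{1,\dots,n\}}\frac{\prod_{i\in T}u_i}{(\#T)!}\int_{X^T}\frac{\det(f_i(z_j))_{i,j\in T}^2}{\prod_{j\in T}q(z_j)},$$
so convexity follows from Hölder's inequality.

2. Weighted geometric means of admissible measures are admissible, and slacks are affine along them. An arithmetic mean dominates the corresponding geometric mean. Hence its slacks are at least $s_i(Q)^{1-\theta}s_i(Q')^\theta$, and convexity follows from 1.

In $\omega$, the function $\varphi$ is concave and continuous. Since $e^L$ is affine in $\omega_i$ with non-negative coefficients, $\varphi$ decreases in $\omega_i$ on $[1,\infty)$. Thus $\Psi=\max_{\omega\in[0,1]^n}\varphi$. Fan's minimax theorem [5] allows the interchange of infimum and maximum for a function that is convex on a convex set in one variable, and concave and continuous on a compact convex set in the other. This gives $\omega$. $\square$

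**Lemma 4:** For admissible $Q,Q'$ with slacks $s_i,s_i'$ there is $u'\ge0$ such that
$$H^2(Q,Q')+\tfrac1{16}\sum u_i'(s_i-s_i')^2\le\Psi(Q)+\psi(Q',u')-2V.$$

**Proof:** The geometric mean $\bar Q$ has slacks $(s_i+s_i')/2$ and mass $(|Q|+|Q'|-H^2)/2$. Let $u$ maximize $\psi(\bar Q,\cdot)$. Put $\tau_i=\max(s_i'/s_i,1/4)$ and $u_i'=u_i/\tau_i\le4u_i$. We claim that
$$\tfrac14(s_i+s_i')^2-\tfrac12\big(\tau_is_i^2+s_i'^2/\tau_i\big)\ge\tfrac18(s_i-s_i')^2.$$
If $z=s_i'/s_i\ge1/4$, the left side is $(s_i-s_i')^2/4$. Otherwise it is $s_i^2(\frac18+\frac z2-\frac74z^2)\ge s_i^2/8$. This proves the claim. Lemma 3.1 now gives
$$V\le\psi(\bar Q,u)\le\tfrac12\psi(Q,(\tau_iu_i))+\tfrac12\psi(Q',u')-\tfrac12H^2-\tfrac18\sum u_i(s_i-s_i')^2.\qquad\square$$

We say that $P$ is *far* from $Q$ if $s(P,Q+\zeta)\le0$ for every measure $\zeta\ge0$ with $|\zeta|\le1/\Lambda$.

**Lemma 5:** If $P$ is far from a centre $Q$, then $V(S\cup\{P\},N)\ge V(S,N)+\eta$.

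**Proof:** The symbols $V,\Psi,\psi$ refer to $S$. Suppose that some $Q'$ is admissible for $S\cup\{P\}$ and has value less than $V+\eta$ for that set. Then also $\Psi(Q')<V+\eta$, so $H^2(Q,Q')\le2\eta$ by Lemma 4.

Let $\tilde Q$ have density $\tilde q=\max(q,q'/\Lambda)$. The inequality $z^2/\Lambda-1\le(z-1)^2/(\Lambda-1)$ shows that
$$|\tilde Q-Q|\le2\eta/(\Lambda-1)\le\min(\eta,1/\Lambda).$$
Hence $s(P,\tilde Q)\le0$, and by monotonicity $\Psi(\tilde Q)\le V+2\eta$.

Put $\delta=\log(q'/\tilde q)$ on $\{q'>0\}$. Then $\int\delta\,dP_i=s_i(Q')-s_i(\tilde Q)$. Lemma 4 for $\tilde Q$ and $Q'$ gives $u'$ with
$$\psi(Q',u')\ge V-2\eta,\qquad H^2(\tilde Q,Q')+\tfrac1{16}\sum u_i'\Big(\int\delta\,dP_i\Big)^2\le3\eta .$$
The function $z\log z/(z-1)$ is increasing and $\sqrt{q'/\tilde q}\le\sqrt\Lambda$. It follows that $q'\delta^2\le4\log^2\Lambda\,(\sqrt{q'}-\sqrt{\tilde q})^2$. As $16\le9\log^2\Lambda$, we obtain
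$$\int\delta^2dQ'+\sum u_i'\Big(\int\delta\,dP_i\Big)^2\le27\eta\log^2\Lambda=\tfrac12.$$
The left side is $\langle\delta,\Sigma^{-1}\delta\rangle$, where $\Sigma$ belongs to $(u',Q')$.

Let $x=dP/dQ'$ and $s'=s(P,Q')>0$. Then $\langle x,\delta\rangle=s'-s(P,\tilde Q)\ge s'$. By the Cauchy–Schwarz inequality, $\langle x,\Sigma x\rangle\ge2s'^2$. Giving $P$ the weight $u_0=1/(2s'^2)$ raises $\psi(Q',u')$ by
$$\log(1+u_0\langle x,\Sigma x\rangle)-u_0s'^2\ge\log2-\tfrac12>3\eta.$$
This contradicts the choice of $Q'$. $\square$

The algorithm uses only centres. In the analysis we also use an exact minimizer.

**Lemma 6:**

1. The function $\varphi$ has a saddle point $(Q,\omega)$ with $Q$ equivalent to $\sum P_i$. Put $y_i=x_i/s_i(Q)$, so that $\Sigma^{-1}=\mathrm{Id}+\sum\omega_iy_i\otimes y_i$. Then $\langle y_i,\Sigma y_i\rangle\le1$, with equality if $\omega_i>0$. Moreover,
$$2\sum\omega_iy_i+\pi=1\quad Q\text{-a.e.},\qquad|Q|\le M_S+3n.\tag{4}$$
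2. $\max(0,M_S-n)\le V(S,2N)-V(S,N)\le M_S+3n$.
3. Every centre has mass at most $M_S+9n$.

**Proof:** 1. Take a minimizing sequence for $\Psi$ and discard the parts singular to $\sum P_i$. By Lemma 4, the square roots of the densities form a Cauchy sequence in $L^2$. A subsequence of the densities therefore converges in $L^1$ and almost everywhere to the density of some $Q$.

Every admissible $Q'$ satisfies
$$\Psi(Q')\ge|Q'|,\quad\Psi(Q')\ge\log(G_{ii}/s_i^2)-1,\quad G_{ii}\ge1/|Q'|,\quad s_i\le c(P_i)+\log(|Q'|/N).$$
So along a further subsequence the Gram matrices converge and the slacks converge to positive numbers. By Fatou's lemma and the lower semicontinuity of $K$, the matrix $G(Q)$ is at most the limiting matrix and the slacks of $Q$ are at least the limiting slacks. Thus $Q$ is admissible and $\Psi(Q)=V$. Together with $\omega$ from Lemma 3.2 it forms a saddle point.

We have $\partial\varphi/\partial\omega_i=\langle y_i,\Sigma y_i\rangle-1$. This gives the assertion about $\langle y_i,\Sigma y_i\rangle$, and hence $\sigma_i=\omega_i$. Differentiating $\varphi(e^{\tau\delta}Q,\omega)$ by means of (3) gives the identity in (4).

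Put $w_i=2\omega_i/s_i(Q)$ and $Q_w=\sum w_iP_i$. That identity shows that $w\neq0$, $Q_w\le Q$ and $|Q|=|w|+|\omega|$. Therefore
$$2|\omega|\ge\sum_{w_i>0}w_i\,s(P_i,Q_w)=|w|\Big(\log\frac{|w|}N-J\big(w/|w|\big)\Big)\ge|w|\log\frac{|w|}{M_S}\ge|w|-M_S.$$
Since $|\omega|\le n$, the mass bound follows.

2. Raising the level lowers all slacks, so $V$ does not decrease. Next, $2Q$ has the same slacks at level $2N$ as $Q$ has at level $N$, and $G(2Q)=G(Q)/2$. With the level as a subscript, this gives for every admissible $Q$
$$\Psi_N(Q)+|Q|-n\le\Psi_{2N}(2Q)\le\Psi_N(Q)+|Q|.\tag{5}$$
Use (2) on the left and the minimizer from 1 on the right.

3. For a centre $Q$, apply (5) and part 2 at level $N/2$:
$$V(S,N/2)+|Q|/2-n\le V(S,N)+\eta\le V(S,N/2)+M_S/2+3n+\eta.\qquad\square$$

**Lemma 7:** If $n\ge2$ and $\omega_n\le1/10$ at this saddle point, then $V(S\setminus\{P_n\},N)\ge V(S,N)-5\omega_n$.

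**Proof:** Put $\theta=\omega_n/(1-\omega_n)\le1/9$, $\phi=\Sigma y_n$ and $g_j=\langle y_j,\phi\rangle\in[-1,1]$. From $y_n=\Sigma^{-1}\phi$ we get
$$\|\phi\|^2+\sum\omega_jg_j^2\le1,\qquad\omega_ny_n=\theta\Big(\phi+\sum_{j<n}\omega_jg_jy_j\Big).$$
Let $\omega'$ be $\omega$ with its last entry removed. Passing to $\omega'$ changes $L$ by $\log(1-\omega_n)$. By the Sherman–Morrison formula it replaces $\Sigma$, $\sigma_j$ and $\pi$ with
$$\Sigma+\theta\,\phi\otimes\phi,\qquad\omega_j(1+\theta g_j^2),\qquad\pi'=\pi-\theta\phi^2\ge0.$$
In particular $\theta\phi^2\le\pi\le1$. Put $\alpha_j=2\omega_j(1+\theta g_j)$ and $\beta_j=2\omega_j(1+\theta g_j^2)$. Then (4) becomes
$$p:=1-2\theta\phi-\theta\phi^2=\sum_{j<n}\alpha_jy_j+\pi'\ge0.$$

We bound $\varphi(Q',\omega')$ from below for every $Q'$ admissible for $S\setminus\{P_n\}$. We may assume that $Q'=e^\delta Q$ with $\delta$ bounded. Indeed, a singular part only adds mass. If $\delta$ is truncated at growing heights, then the mass, the slacks and the Gram matrix converge by dominated convergence.

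For $j<n$ let $z_j=s_j(Q')/s_j(Q)=1+\langle y_j,\delta\rangle$. By Lemma 3.1, $L$ lies above its tangent at $(Q,\omega')$, which (3) describes. Since $\int\pi'\delta\,dQ=\int p\delta\,dQ-\sum\alpha_j(z_j-1)$, we find
$$\varphi(Q',\omega')-V(S,N)\ge\omega_n+\log(1-\omega_n)+\int(e^\delta-1-p\delta)\,dQ+\sum_{j<n}\big(\alpha_j(z_j-1)-\beta_j\log z_j\big).$$
For $\alpha,z>0$ and $\beta\ge0$ we have $\alpha(z-1)-\beta\log z\ge-(\alpha-\beta)^2/\alpha$. So the integral is at least $-\|p-1\|^2\ge-8\theta^2-2\theta$, and the sum is at least $-9\theta^2\sum\omega_jg_j^2\ge-9\theta^2$. The first two terms together are at least $-\theta^2$. The total is at least $-2\theta-18\theta^2\ge-5\omega_n$. $\square$

We call $S$ *reduced* at level $N$ if it has one letter, or if deleting any letter lowers $V$ by more than $\eta/4$. To *reduce* a set means to delete letters one at a time, each deletion lowering $V$ by at most $\eta/2$, until the set is reduced. This is always possible. The next lemma shows that reduced sets are small.

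**Lemma 8:** There is a constant $A_1\ge3$, depending only on $\gamma$ and of size $O(\gamma^{-3})$, with the following property. Let $S$ have $n$ letters and be reduced at level $N\ge1$, and let $v\ge\max(1,e^{C(S)})$.

1. $V(S,N)\le(Nv+3n)/\gamma$.
2. If $0<t\le1$ and $S$ is $(k_0,t/A_1)$-halvable, then $n\le A_1k_0+tNv$.

**Proof:** If $n=1$, then 2 is trivial, and $Q=eNP_1$ shows that $V\le eN$. Let $n\ge2$ and take the saddle point of Lemma 6. By Lemma 7 all $\omega_i\ge\gamma$, so (4) gives $\sum y_i\le1/(2\gamma)$. Hence
$$V\le|Q|+\sum\omega_i\|y_i\|^2\le|Q|\big(1+1/(4\gamma)\big),$$
and 1 follows from (4).

Let $d$ be the least integer with $2^d\ge2(26/\gamma)^2$. Put $A_1=\max(2^d,1296d/\gamma^2)$ and $\rho=dt/A_1$. We may assume that $n\ge2^dk_0$. Then $k=\lceil n/2^d\rceil$ satisfies $k_0\le k\le(\gamma/26)^2n$. By halving $d$ times, we see that for every cost on $S$ some prior with at most $k$ atoms is within $\rho$ of optimal.

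*Sparse approximations.* For $a\in\mathbb R^n$ write $p_a=\sum a_iy_i$. Let $\xi\in\{-1,1\}^n$ and $a_i=2+\xi_i$. Then $0\le p_a\le b:=3/(2\gamma)$. Put $m=\int p_a\,dQ\le b|Q|$ and $\lambda_i=a_i/(ms_i)$, so that $p_aQ=mP_\lambda$. Choose the cost
$$c'(P_i)=K(P_i,P_\lambda)+\rho\,ms_i/|a|.$$
By (1), a prior $\lambda'_i=a_i'/(ms_i)$ then has value $-K(P_{\lambda'},P_\lambda)-\rho|a'|/|a|$. The prior $\lambda$ has value $-\rho$. So some $a'=a'(\xi)\ge0$ with at most $k$ non-zero entries has value at least $-2\rho$. It satisfies
$$|a'|\le6n,\qquad\int(\sqrt{p_a}-\sqrt{p_{a'}})^2\,dQ\le2\rho b|Q|.$$
For $0\le p\le b$ and $p'\ge0$ we have $\min(b,|p-p'|)^2\le6b(\sqrt p-\sqrt{p'})^2$, as one checks separately for $p'\le2b$ and $p'>2b$. Hence
$$\int\min(b,|p_a-p_{a'}|)^2\,dQ\le12\rho b^2|Q|.\tag{6}$$

*Two sign vectors with the same code.* Let $\xi$ be uniformly distributed and put $Z=(\lceil a_i'(\xi)\rceil)_i$. This code takes at most $\binom nk\binom{7n+k}k\le(8n/k)^{2k}$ values, so its entropy is at most $6\sqrt{nk}$. By Pinsker's inequality and the independence of the $\xi_i$,
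$$\mathbb E\,\|\mathbb E[\xi\mid Z]\|^2\le2\sum_iI(\xi_i;Z)\le2I(\xi;Z)\le12\sqrt{nk}.\tag{7}$$
Let $\xi^*$ be a conditionally independent copy of $\xi$ given $Z$. The vector $\Delta=a'(\xi)-a'(\xi^*)$ has at most $k$ non-zero entries, each in $[-1,1]$. Put $h=\xi-\xi^*-\Delta$. Then $|h_i|\le3$, so $|p_h|\le b$. Also $p_h$ is the difference of two of the functions $p_a-p_{a'}$. Therefore (6) gives
$$\|p_h\|^2\le48\rho b^2|Q|=108\rho|Q|/\gamma^2\le t|Q|/12.$$

*A lower bound.* The matrix $\Gamma=(\langle y_i,\Sigma y_j\rangle)$ is positive semidefinite with unit diagonal. Its norm is at most $1/\gamma$, because $\sum\omega_i\,\Sigma^{1/2}y_i\otimes\Sigma^{1/2}y_i=\mathrm{Id}-\Sigma$. Since $\Sigma\le\mathrm{Id}$,
$$\|p_h\|^2\ge h^\top\Gamma h\ge\tfrac12(\xi-\xi^*)^\top\Gamma(\xi-\xi^*)-\Delta^\top\Gamma\Delta.$$
The first term on the right has expectation $n-\mathbb E\,[\bar\xi^\top\Gamma\bar\xi]$, where $\bar\xi=\mathbb E[\xi\mid Z]$. By (7),
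$$\mathbb E\|p_h\|^2\ge n-(12\sqrt{nk}+k)/\gamma\ge n/2.$$
Thus $n\le t|Q|/6\le t(Nv+3n)/6$, which implies $n\le tNv$. $\square$

We now describe two ways of searching at a centre $Q$.

**Smoothed search.** Take $\Lambda=4$. Either return a letter far from $Q$, or *pass*. A pass is allowed only if every letter $P$ has a measure $\zeta_P\ge0$ with $|\zeta_P|\le1$ and $s(P,Q+\zeta_P)\ge0$. At least one of these answers is always available.

**Ordinary search.** This rule needs an accuracy $\varepsilon\in(0,1]$, a probability measure $\mu$ dominating $\mathcal P$, and a number $B\ge1$ such that
$$\int_{\{f>B\}}f\log f\,d\mu\le\varepsilon/160\qquad\text{for all }f=dP/d\mu,\ P\in\mathcal P.\tag{8}$$
Put $t_0=\varepsilon/40$, $\Lambda=8B/t_0^2$ and $\hat Q=Q+\frac12Nt_0\mu$. Compute
$$U=\sup_{P\in\mathcal P}\big(K(P,\hat Q/|\hat Q|)-c(P)\big).$$
Stop if the current prior $\lambda$ has $U-J(\lambda)\le\varepsilon$. Otherwise return a letter with $s(P,\hat Q)<-t_0/2$, and pass if there is none.

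**Algorithm 9:** Start with $N=1$ and with $S$ consisting of one letter of cost zero. For $\nu=1,2,\dots$ do the following.

1. Reduce $S$ at level $N$.
2. Find an optimal prior on $S$. Let $\lambda^{(\nu)}$ be the best prior found so far.
3. Compute a centre $Q$.
4. Search at $Q$. If a letter is returned, add it to $S$. If the search passes, double $N$.

To state the result, put
$$T(\varepsilon,A)=A\sum_{0\le j\le\log_2(A/\varepsilon)}k(2^{-j}).$$

**Theorem 10:** There is an absolute constant $A$ such that the following holds for every non-empty family $\mathcal P$ of probability measures, every bounded cost as in Section 2, and every $\varepsilon\in(0,1]$.

1. With the smoothed search, $J(\lambda^{(\nu)})$ is non-decreasing and converges to $C\in[0,\infty]$.
2. If $C<\infty$, the smoothed search gives $C-J(\lambda^{(\nu)})\le\varepsilon$ within $T(\varepsilon,A)<\infty$ iterations. The first such prior has at most $A\,k(\varepsilon/A)$ atoms.
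3. Suppose that (8) holds, and put $A'=A\log^{10}(2B/\varepsilon)$. With the ordinary search, the algorithm stops within $T(\varepsilon,A')<\infty$ iterations. Its final prior $\lambda$ has at most $A'k(\varepsilon/A')$ atoms and satisfies $J(\lambda)\le C\le U\le J(\lambda)+\varepsilon$.

A number $B$ as in (8) exists for every $\varepsilon$ if $(f\log f)$ is uniformly integrable. By Lemma 8 of [10], this covers every channel in Theorem 10 of [10]. Our rates are only non-decreasing, whereas theirs increase strictly. The smoothed version needs no knowledge of $\varepsilon$, $C$ or $k(\cdot)$.

**Proof:** 1. When the smoothed search passes, apply (2) to any $k$ letters and the measure $Q+\sum\zeta_P$. This gives
$$Ne^{C_k}\le|Q|+k\qquad(k\ge1).\tag{9}$$
Let $C'=\lim J(\lambda^{(\nu)})\le C$. We may assume that $C'<\infty$, and we put $v=e^{C'}$. All reduced sets in the run have Shannon-capacity at most $C'+\sup c$. Fix $t\in(0,1]$. By Corollary 2 and Lemma 8, their sizes satisfy $n\le A_1k_0+tNv$, with $k_0$ independent of the iteration.

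At any fixed level their potentials are therefore bounded, by Lemma 8.1. Each addition raises $V$ by at least $\eta$, each deletion lowers it by at most $\eta/2$, and deletions never outnumber additions. So there are infinitely many passes. At each of them, (9) and Lemma 6.3 give $e^{C_k}\le v+(9n+k)/N$. Letting $N\to\infty$ and then $t\to0$ shows that $C_k\le C'$ for every $k$.

2 and 3. In both cases $C<\infty$, since (8) bounds $K(P,\mu)$. So $k(t)<\infty$ by Corollary 2. Now put
$$v=e^C,\qquad t_0=\varepsilon/40,\qquad\kappa(t)=A_1k(t/A_1).$$
Since $C_k\le\log k$, we have $v\le e\,k(1)\le\kappa(t_0)$. By Lemma 8, every reduced set satisfies
$$n\le\kappa(t)+tNv\qquad(0<t\le1).\tag{10}$$

*The ordinary search returns far letters.* Let $|\zeta|\le1/\Lambda$, and let $h$ be the density of the part of $\zeta$ that is absolutely continuous with respect to $\mu$. For $z\ge0$, the quantity $f\log(1+z)$ is at most $Bz$ if $f\le B$, and at most $f\log f+z$ if $f>B$. Hence
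$$s(P,Q+\zeta)-s(P,\hat Q)\le\int f\log(1+2h/t_0)\,d\mu\le\frac{2B}{t_0\Lambda}+\frac{t_0}4=\frac{t_0}2.$$
So Lemma 5 applies to both searches.

*Passes.* Call an iteration *unsuccessful* if $C-J(\lambda^{(\nu)})>\varepsilon$ in case 2, or if it does not stop in case 3. We claim that a pass in an unsuccessful iteration satisfies
$$Nv-|Q|\le\kappa(t)+tNv\quad(t_0\le t\le1),\qquad|Q|-M_S\ge19t_0Nv-\kappa(t_0).\tag{11}$$
Note that $1-e^{-\varepsilon}\ge20t_0$. In case 2 the first inequality is (9) with $k=k(t)$, and the second follows because $Nv-M_S\ge20t_0Nv$. In case 3 we have $U\ge C\ge0$ by (1). A pass means that $|\hat Q|\ge Ne^{U-t_0/2}$, so $|Q|\ge Ne^U(1-t_0)$. Also $M_S\le Ne^{U-\varepsilon}$. These two bounds give (11).

Combining (10), (11) and Lemma 6.3, we see that such a pass has
$$t_0Nv\le\kappa(t_0).\tag{12}$$
By the same estimates and Lemma 6.2, it raises $V$ by at least
$$M_S-n\ge Nv-11\big(\kappa(t)+tNv\big)\qquad(t_0\le t\le1).\tag{13}$$

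*Counting.* Suppose that the first $\nu\ge0$ iterations are unsuccessful. Let $(S_0,N)$ be the state after step 1 of iteration $\nu+1$. Then $\nu=a+\log_2N$, where $a$ is the number of additions. We have $t_0Nv\le2\kappa(t_0)$, by (12) if $N>1$ and by $v\le\kappa(t_0)$ if $N=1$. By (10), all reduced sets so far have at most $3\kappa(t_0)$ letters.

Put $l_0=\lfloor2\log_2(1/t_0)\rfloor$ and $l_1=\min(l_0,\log_2N)$, and define
$$N_l=2^{-l}N,\qquad t_l=2^{l/2}t_0,\qquad E_l=\kappa(t_l)+t_lN_lv,\qquad F=\sum_{l=0}^{l_0}\kappa(t_l).$$
Summing a geometric series gives $\sum_{l\le l_1}E_l\le8F$. Also $N_{l_1}v\le\max(v,2t_0^2Nv)\le F$.

Additions and deletions together have raised $V$ by at least $a\eta/2$. Passes at levels below $N_{l_1}$ have not lowered it. Using (13) for the other passes, we get
$$V(S_0,N)\ge\frac{a\eta}2+\sum_{l=1}^{l_1}(N_lv-11E_l).$$

For an upper bound, let $S_l$ be obtained by reducing $S_{l-1}$ at level $N_l$, for $1\le l\le l_1$. By (10), $S_l$ has at most $E_l$ letters. Lemma 6.2 and the definition of reduction give
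$$V(S_{l-1},N_{l-1})\le V(S_l,N_l)+N_lv+4E_{l-1}.$$
Lemma 8.1 gives $V(S_{l_1},N_{l_1})\le25F/\gamma$. When we compare the lower and upper bounds, the terms $N_lv$ cancel and
$$a\eta/2\le120F+25F/\gamma.$$
Hence $a\le15F/\gamma^2$. Furthermore $\log_2N\le\log_2(2\kappa(t_0)/t_0)\le2F$. Thus $\nu+1\le18F/\gamma^2$.

Each interval $[2^{-j},2^{1-j})$ contains at most two of the numbers $t_l/A_1$. So
$$F\le2A_1\sum_{0\le j\le\log_2(80A_1/\varepsilon)}k(2^{-j}).$$
The bounds on iterations and atoms therefore hold with the constant $36A_1/\gamma^2=O(\log^{10}\Lambda)$. Here $\Lambda=4$ in case 2 and $\Lambda=12800B/\varepsilon^2$ in case 3. $\square$

The following corollary shows in what sense the bound is optimal. Its upper bounds refer to the smoothed search. Its lower bounds apply to every method that starts with one letter, obtains at most one more per search, and returns a prior on these letters.

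**Corollary 11:** Let $0<\varepsilon\le1$.

1. On every subchannel of $\mathcal P$, with every cost as above, accuracy $\varepsilon$ takes at most $A\,k^*(\varepsilon/A)\log_2(2A/\varepsilon)$ searches. In the worst case over these problems, every method needs at least $k^*(\varepsilon)-1$. If $k^*(\varepsilon)\asymp\varepsilon^{-\alpha}$ with $\alpha>0$, Algorithm 9 attains the optimal order $\varepsilon^{-\alpha}$.
2. If $r_k\le Dk^{-\beta}$ for all $k$, with $\beta>0$, then $O_\beta((D/\varepsilon)^{1/\beta})$ searches suffice. The exponent is optimal for this class even when $c=0$.
3. If the letters span a space of dimension $r$, then $O(r\log(2/\varepsilon))$ searches suffice, with an absolute constant.

**Proof:** 1. For every subchannel and cost, the function $k(\cdot)$ is at most the function $k^*(\cdot)$ of $\mathcal P$. Under a power law the sum in $T$ is geometric. For each $k<k^*(\varepsilon)$, the definition of $k^*$ provides a finite subchannel and a cost for which no prior with at most $k$ atoms is within $\varepsilon$ of optimal. Subtract the minimum from that cost.

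2. Corollary 2.2 gives $k^*(t)=O_\beta((D/t)^{1/\beta})$ for $t\le1$. For the lower bound, take the erasure channel with $2n$ inputs that transmits with probability $p=(2n)^{-\beta}$. All eigenvalues of $R_\lambda$ but the first equal $p$, so $r_k\le k^{-\beta}$. On the other hand $C-C_n=p\log2$.

3. Here $r_k=0$ for $k>r$, so $k^*\le4r$ by Corollary 2.2. $\square$

## 4 Remarks on Implementation

The smoothed distance has an explicit form. If $P$ and $Q$ have densities $f$ and $q$, then
$$\min_{|\zeta|\le1/4}K(P,Q+\zeta)=\int f\log\frac f{\max(q,\tau f)},\qquad\text{where }\int(\tau f-q)_+=\tfrac14.$$
To see this, let $\tilde q=\max(q,\tau f)$, and let $q'\ge q$ have no more mass than $\tilde q$. We have $f/\tilde q\le1/\tau$, with equality where $q'<\tilde q$. Hence $\int f\log(q'/\tilde q)\le\tau^{-1}\int(q'-\tilde q)\le0$. Smoothing therefore caps the likelihood ratio. The gap between the masses $1/4$ and $1$ in the search rule leaves room for approximate maximization.

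Steps 1 to 3 of Algorithm 9 are convex problems that involve only the letters in $S$. They are finite-dimensional when $X$ is finite, and values of $V$ are needed only to accuracy $\eta/20$. We have not bounded their arithmetic cost. The constant $A$ that the proof yields is very large, so we make no claim about practical speed.

Here are two examples of the bounds for the smoothed search.

* Suppose that all densities lie below a function with integral $D$. Then $\operatorname{tr}R_\lambda\le D$, so $r_k\le D/k$ and $O(D/\varepsilon)$ searches suffice. The letters may have different supports.
* Consider the Gaussian channel $\{\mathcal N(\vartheta,1):|\vartheta|\le a\}$, with densities $e^{\vartheta x-\vartheta^2/2}$ relative to $\mu=\mathcal N(0,1)$. Approximating these by their Taylor polynomials of degree less than $k$ gives
$$r_{k+1}\le\frac{e^{a^2/2}a^{2k}}{k!^2}\int x^{2k}e^{3a|x|}\,d\mu=O_a\big((4a^2)^k/k!\big),$$
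where we used $x^{2k}\le4^kk!\,e^{x^2/4}$. So $O_a(\log^2(2/\varepsilon))$ searches suffice.

Finally we show why the algorithm of [10] had to be changed.

**Proposition 12:** There are a compact channel with uniformly bounded densities and a starting letter with the following property. Every method that only adds letters farthest from the current mixture fails to converge to the Shannon-capacity, however it chooses the weights.

**Proof:** Let $X=\{0,1,2,\dots\}$. Put $P_*(k)=\exp(-2^k(3+1/k))$ for $k\ge2$, and divide the remaining mass equally between $0$ and $1$. The letters are $P_*$, the point masses $\delta_0$ and $\delta_1$, and
$$P_k=(1-2^{-k})P_*+2^{-k}\delta_k\qquad(k\ge2).$$
The family is compact because $P_k\to P_*$ in total variation. Its densities are bounded relative to the probability measure proportional to $\sup_PP(x)$. Its capacity is at least $\log2$.

Start at $P_*$, and let $Q$ be any finite mixture of $P_*$ and the $P_k$. Then $Q\ge\frac34P_*$, so $K(\delta_0,Q)=K(\delta_1,Q)\le\log3$. On the other hand,
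$$K(P_k,Q)=K(P_*,Q)+3+1/k+O(k2^{-k})\qquad(k\to\infty).$$
This sequence eventually exceeds its limit. So the largest distance is attained, and only at letters $P_k$. The two point masses are therefore never chosen.

All the other letters lie below $P_*+\sum_{k\ge2}2^{-k}\delta_k$, which has mass $3/2$. By (1), the information rate never exceeds $\log(3/2)<\log2$. $\square$

This channel violates the integrability condition of Theorem 10 in [10], but all three parts of our Theorem 10 apply to it.

## References

[1] S. Arimoto, An algorithm for computing the capacity of arbitrary discrete memoryless channels, *IEEE Trans. Inform. Theory* 18 (1972).

[2] R. E. Blahut, Computation of channel capacity and rate-distortion functions, *IEEE Trans. Inform. Theory* 18 (1972).

[3] F. P. Calmon, A. Makhdoumi, M. Médard, M. Varia, M. Christiansen, K. R. Duffy, Principal inertia components and applications, *IEEE Trans. Inform. Theory* 63 (2017).

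[4] C.-I. Chang, L. D. Davisson, On calculating the capacity of an infinite-input finite (infinite)-output channel, *IEEE Trans. Inform. Theory* 34 (1988).

[5] K. Fan, Minimax theorems, *Proc. Nat. Acad. Sci. USA* 39 (1953).

[6] E. Gladin, Dimension-adaptive accuracy certificates for convex optimization, arXiv:2610.11448.

[7] J. Huang, S. P. Meyn, Characterization and computation of optimal distributions for channel coding, *IEEE Trans. Inform. Theory* 51 (2005).

[8] M. Jaggi, Revisiting Frank–Wolfe: projection-free sparse convex optimization, *ICML* (2013).

[9] L. Lovász, J. Spencer, K. Vesztergombi, Discrepancy of set-systems and matrices, *European J. Combin.* 7 (1986).

[10] J. Krob, H. R. Scholl, An algorithm for computing the Shannon-capacity of arbitrary channels, University of Kaiserslautern (1993).

[11] C. E. Shannon, A mathematical theory of communication, *Bell System Tech. J.* 27 (1948).

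[12] Y. T. Lee, A. Sidford, S. C. Wong, A faster cutting plane method and its implications for combinatorial and convex optimization, *FOCS* (2015).

[13] Y. Li, J. W. Siegel, Entropy-based convergence rates of greedy algorithms, arXiv:2304.13332.

[14] J. W. Siegel, J. Xu, Optimal convergence rates for the orthogonal greedy algorithm, *IEEE Trans. Inform. Theory* 68 (2022).

[15] J. Spencer, Six standard deviations suffice, *Trans. Amer. Math. Soc.* 289 (1985).

[16] T. Sutter, D. Sutter, P. Mohajerin Esfahani, J. Lygeros, Efficient approximation of channel capacities, arXiv:1407.7629.

[17] S. P. Tarasov, L. G. Khachiyan, I. I. Erlikh, The method of inscribed ellipsoids, *Soviet Math. Dokl.* 37 (1988).

[18] P. M. Vaidya, A new algorithm for minimizing convex functions over convex sets, *Math. Programming* 73 (1996).

[19] Optimal oracle complexity across all dimensions with quadratic work per iteration, arXiv:2612.37288.
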